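\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf\boldmath #1.}}
\def\qed{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par}
\def\v{\boldsymbol}
\def\eps{\varepsilon}
\def\e{{\rm e}}
\def\E{{\bf E}}
\def\P{{\rm P}}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\R{{\cal R}}
\def\X{{\cal X}}
\def\Y{{\cal Y}}
\def\Loss{\text{\rm Loss}}
\def\Risk{\text{\rm Risk}}
\def\Rank{\text{\rm Rank}}
\def\LR{\text{\rm LR}}
\def\NML{\text{\rm NML}}

\begin{document}

\title{\bf\Large\hrule height5pt \vskip 4mm
The Exact Overfitting Law of the\\ Loss Rank Principle and Refined MDL
\vskip 2mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
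\maketitle

\begin{abstract}\noindent
The Loss Rank Principle (LoRP) selects the model that fits the fewest fictitious label vectors at least as well as the observed one. We determine exactly what this count says about prediction. For every distribution with non-atomic inputs and general losses on a finite label set, we give a single-letter formula for the largest risk that an empirical loss minimizer can have at a given loss rank. The formula bounds the risk in every function class, however rich, and nested VC classes show that it is sharp. In binary classification, against a reference classifier of error $R$, the worst-case limiting error of LoRP is the binary entropy $H_2(R)$. For refined MDL over a countable list of classes it is $2(1-2^{-H_2(R)})$, exactly twice the known value for two-part MDL. Even if the true classifier is one of the models and the noise rate $\eta$ is constant, the worst-case error of LoRP is $\eta(2-3\eta)/(1-\eta)$.
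\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Model selection, loss rank principle, normalized maximum likelihood, classification, general loss function, tempered overfitting.
\end{quote}

\tableofcontents
\newpage

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secIntro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paradot{Counting fictitious data}
A good fit to the observed labels is convincing only if the model would not have fitted most other labels equally well. Hutter and Tran \cite{Hut07,HT10} turned this into a selection rule. Keep the inputs fixed, and count the label vectors on which the model achieves an empirical loss no larger than on the real ones. This count is the {\em loss rank}, and the Loss Rank Principle (LoRP) takes the model for which it is smallest. The rule needs no noise model. It is also an extreme case of Minimum Description Length (MDL): the logarithm of the rank is a lower bound on the length of any prefix code that orders label vectors by their loss. One such code is the normalized maximum likelihood (NML) code of refined MDL \cite{Sht87,Gru07}.

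\paradot{The open question}
Does a small loss rank imply good predictions? Hutter and Tran proved consistency for variable selection in linear regression, and expected the link with MDL to yield consistency much more generally \cite[Sec.7]{HT10}. Later work treats penalized linear regression \cite{Tra11}, and studies classification one fixed Donsker class at a time \cite{TH10}. This leaves open the case in which a selection rule is most needed, where some candidates are rich enough to fit the noise.

For two-part MDL, which gives each single classifier its own code word, the answer is known. It can be inconsistent \cite{GL07}, and its worst-case limiting error against a classifier of error $R^*$ is $1-2^{-H_2(R^*)}$ \cite{ZS25}, where $H_2$ is the binary entropy in bits. We know of no corresponding result for LoRP or NML, whose codes are built from whole classes and depend on the observed inputs.

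\paradot{Main result}
Let $q(\cdot|x)$ and $\pi(\cdot|x)$ range over distributions on the labels. We regard $q$ as a code and $\pi$ as a randomized predictor, and define
\begin{equation}\label{eqPsi}
 \Psi(h):=\sup\Big\{\Risk(\pi)\;:\;
 \pi(b|x)\le\frac{q(b|x)}{\max_a q(a|x)}\ \ \forall b,x,\quad
 \E[-\log q(y|x)]\le h\Big\}.
\end{equation}
We prove that an empirical loss minimizer with loss rank $\e^{nh}$ on $n$ observations has risk at most $\Psi(h)+o(1)$, whatever its class. We also prove that for {\em each} distribution and each $h$, no smaller bound is valid. This determines the worst-case limiting risk of LoRP. In binary classification with Bayes error $R_B$, we obtain the following.
\begin{itemize}\itemsep=0ex
\item The rank is a generalization bound: $\Risk+R_B\le\frac1n\log_2\Rank+o(1)$.
\item Against a reference classifier of error $R^*\le\frac12$, the worst-case limiting error of LoRP is $H_2(R^*)-R_B$.
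\item Even if the Bayes classifier is a candidate, LoRP is consistent for all model lists only when the labels are noiseless or pure noise.
\item If infinitely many models are allowed and each is charged a code length, the ratio $q/(1-q)$ arising from \eqref{eqPsi} is replaced by $2q$. The worst case of LoRP and of refined MDL is then $2(1-2^{-H_2(R^*)})$.
\end{itemize}

\paradot{Main idea}
Keep only the functions of large risk in the class, and replace the real labels by fictitious ones, one position at a time. The number of well-fitted label vectors grows at each step, and the growth factor defines a code $q$ for the label at that position. A function that fits some data still fits them after we add a point labeled by its own prediction. This is the self-consistency property of \cite[Sec.9]{HT10}. It forces $q$ to reserve probability for the predictions of bad functions, to exactly the extent stated in \eqref{eqPsi}. For the converse we use random codebooks whose entries are {\em lists} of labels. One label in each list is the prediction off the data, and any of them may be used to fit the data.

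\paradot{Related ideas}
Overfitting by MDL classifiers was observed in \cite{KMNR97}. The sharp results of \cite{ZS25}, and their extension to PAC-Bayesian rules \cite{ZOS26}, rest on a prior over single classifiers and take the worst case over distributions. The loss rank supplies no such prior. Bounds that count labelings go back to \cite{VC71}; see \cite{SBWA98,BLM00} for counts on the observed sample, \cite{Cat04,LLM21} for optimized ghost samples, and \cite{GM19} for NML-type complexities. These bounds do not identify the exact risk when the logarithm of the count is of order $n$, which is the scale of the loss rank under label noise.

We borrow several tools. Splitting a code length into one-step predictions, and the no-hypercompression argument, are standard in MDL and largely due to Barron; see \cite{Gru07}. Random codebooks come from rate distortion theory \cite{CT06} and are used against MDL in \cite{GL07,ZS25}. Classes that shatter a region of positive probability appear in Vapnik's theory of nonfalsifiability \cite{Vap98}. Our lists combine these last two constructions.

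\paradot{Contents}
Section \ref{secSetup} fixes the setting. Section \ref{secLaw} proves that $\Psi$ is the exact relation between rank and risk, and Section \ref{secLoRP} derives the limiting risk of LoRP. Section \ref{secMDL} treats infinite model lists and refined MDL. Section \ref{secPath} extends the law to criteria that weigh empirical loss against complexity at any fixed rate. Section \ref{secConc} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Loss Rank of a Function Class}\label{secSetup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We recall the loss rank, compute it for a single function, and compare it with NML.

\paradot{Setup and notation}
The data $D=(\v x,\v y)$ are $n$ independent draws from a distribution $\P$ on $\X\times\Y$. The space $\X$ is standard Borel, $\Y$ has $K\ge2$ elements, and the law of $x$ has no atoms. In particular the inputs are almost surely distinct. We write $p(y|x)$ for the conditional law and $h_0:=\E[-\log p(y|x)]$ for its entropy. Logarithms are natural, $H$ is the binary entropy, and $H_2=H/\log2$. ``W.h.p.'' means with probability tending to 1.

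Predicting $a$ when the label is $y$ costs $\ell(y,a)\in[0,1]$, where $\ell(y,a)=0$ if and only if $y=a$. For $f:\X\to\Y$ and a randomized predictor $\pi$, put
\[
 \Risk(f):=\E\,\ell(y,f(x)),\qquad
 \Risk(\pi):=\E\sum_a\pi(a|x)\ell(y,a).
\]
{\em Binary classification} means $\Y=\{0,1\}$ with the 0-1 loss.

\paradot{Models and their rank}
A model is a nonempty class $\F$ of measurable functions. Its regressor returns any minimizer of the empirical loss. Define
\begin{align*}
 \Loss_f(D)&:=\sum_i\ell(y_i,f(x_i)), \qquad\quad
 \Loss_\F(D):=\min_{f\in\F}\Loss_f(D),\\
 \Rank_\F(L)&:=\#\{\v y'\in\Y^n:\Loss_\F(\v x,\v y')\le L\},\\
 \LR_\F&:=\log\Rank_\F(\Loss_\F(D)).
\end{align*}
Thus $\Rank_\F(0)$ is the number of labelings that $\F$ realizes on $\v x$. Some link between the behavior on and off the data, here the class $\F$, is unavoidable, because a general black box can be changed off the data without changing its rank. We put no limit on the size of $\F$. As usual, we assume that the extrema over classes and the selections below are measurable.

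\paradot{Two tools}
{\em McDiarmid's inequality} \cite{McD89}: if a function $T$ of $n$ independent variables changes by at most $c$ when one of them is replaced, then $\P[T\le\E T-ncs]\le\e^{-2ns^2}$ for $s>0$. {\em Lyapunov's theorem} \cite[Thm.5.5]{Rud91}: given finitely many finite non-atomic measures $\nu_i$, a measurable set $B$ and $t\in[0,1]$, there is a measurable $B'\subseteq B$ with $\nu_i(B')=t\nu_i(B)$ for all $i$.

\paradot{The reference function}
Throughout, $f^*$ is a fixed function with which we want to compete, and $R^*:=\Risk(f^*)$. Let $h^*$ be the largest conditional entropy of $b$ given $a$, over all random pairs $(a,b)$ in $\Y^2$ such that $a$ has the law of $f^*(x)$ and $\E\,\ell(b,a)\le R^*$. The pair $(f^*(x),y)$ qualifies, so $h^*\ge h_0$. Equality holds only if $p(\cdot|x)$ is itself this maximum entropy noise around $f^*(x)$. In binary classification $h^*=\bar H(R^*)$, where $\bar H(u):=H(\min\{u,\frac12\})$.

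\begin{lemma}[Rank of a single function]\label{lemSingle}
$\frac1n\LR_{\{f^*\}}\to h^*$ almost surely.
\end{lemma}

\paradot{Proof}
If $R^*=0$, both sides are zero. Otherwise sort the vectors $\v y'$ by the empirical law of the pairs $(f^*(x_i),y_i')$. There are polynomially many such laws. One with conditional entropy $h$ accounts for $\e^{nh+O(\log n)}$ vectors \cite[Ch.11]{CT06}. The empirical law of the $f^*(x_i)$ converges, and $\frac1n\Loss_{f^*}(D)\to R^*$. Compactness now gives the upper limit. For the lower limit, mix a maximizing pair with a small amount of the pair $(a,a)$. This makes the loss constraint strict, so nearby empirical laws satisfy it for large $n$.
\qed

\paradot{Relation to NML}
In binary classification, turn $\F$ into a stochastic model by flipping labels at an unknown rate of at most $\frac12$. Its NML code length is
\[
 \NML_\F:=n\bar H\big(\tfrac1n\Loss_\F(D)\big)
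 +\log\sum_{\v y'}\exp\big\{-n\bar H\big(\tfrac1n\Loss_\F(\v x,\v y')\big)\big\}.
\]
We have
\begin{equation}\label{eqNML}
 \LR_\F\;\le\;\NML_\F\;\le\;
 n\bar H\big(\tfrac1n\Loss_\F(D)\big)+\log\Rank_\F(0)+\log(n+1).
\end{equation}
For the first inequality, keep only the terms counted by the rank. For the second, assign each $\v y'$ to a nearest realized labeling and use $\binom nk\e^{-n\bar H(k/n)}\le1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Exact Relation between Rank and Risk}\label{secLaw}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section we prove that $\Psi$ bounds the risk in every class (Theorem \ref{thmUpper}) and that it cannot be improved (Theorem \ref{thmLower}).

\paradot{The function $\Psi$}
Write $C(q):=\E[-\log q(y|x)]$. Call a measurable pair $(q,\pi)$ {\em admissible} if $\pi(b|x)\le q(b|x)/\max_aq(a|x)$ for all $b$ and $x$. So $\Psi(h)$ in \eqref{eqPsi} is the supremum of $\Risk(\pi)$ over admissible pairs with $C(q)\le h$. It is $-\infty$ for $h<h_0$.

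\begin{lemma}[Regularity]\label{lemCont}
$\Psi$ is nondecreasing, concave and continuous on $[h_0,\infty)$.
\end{lemma}

\paradot{Proof}
Monotonicity is clear. Take two admissible pairs with finite $C$. By Lyapunov's theorem, some $B\subseteq\X$ carries a prescribed fraction $t$ of each of the four integrals that define their code lengths and risks. Using the first pair on $B$ and the second elsewhere proves concavity, and hence continuity on $(h_0,\infty)$.

For a given $q$, the worst admissible $\pi(\cdot|x)$ fills the labels up to their caps in order of decreasing conditional risk. Since $\max_aq(a|x)\ge1/K$, the resulting conditional risk is Lipschitz in $q(\cdot|x)$, uniformly in $x$. If $C(q)\to h_0$, then $q\to p$ in $L^1$ by Pinsker's inequality. This gives continuity at $h_0$.
\qed

\begin{theorem}[The rank bounds the risk]\label{thmUpper}
Let $\F$ be any class and $0<\delta<1$. Suppose that
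\begin{equation}\label{eqs}
 s:=\sqrt{\frac{(K^2+1)\log(n+1)+\log(1/\delta)}{2n}}\;\le\;1 .
\end{equation}
Then with probability at least $1-\delta$, every $f\in\F$ satisfies
\[
 \Risk(f)\;\le\;\Psi\Big(\frac1n\log\Rank_\F\big(\Loss_f(D)\big)
 +s\log\frac{\e K^2}{s}\Big)+\frac1n .
\]
\end{theorem}

\paradot{Proof}
Fix a loss level $L\ge0$ and a risk level $r$ for which $\G:=\{f\in\F:\Risk(f)\ge r\}$ is nonempty. Let $\rho(r)$ be the infimum of $C(q)$ over admissible pairs with $\Risk(\pi)\ge r$.

{\em Step 1: a smoothed rank.}
For a data set $D'$ of any size, let $d(D')$ be the least number of points whose deletion makes $\Loss_\G$ at most $L$. Put $\theta:=s/K$ and $w(D'):=\theta^{d(D')}$. Adding a point raises $d$ by 0 or 1, so
\begin{equation}\label{eqMono}
 \theta\,w(D')\le w(D'+(x,b))\le w(D')\qquad\text{for all }x,b.
\end{equation}
Let $f_{D'}\in\G$ have loss at most $L$ after an optimal deletion. A point labeled by $f_{D'}$ adds nothing to its loss, so
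\begin{equation}\label{eqSelf}
 w\big(D'+(x,f_{D'}(x))\big)=w(D')\qquad\text{for all }x.
\end{equation}
For $0\le m\le n$, sum over fictitious values of the first $m$ labels:
\begin{equation}\label{eqZ}
 Z_m:=\sum_{z\in\Y^m}w\big(\v x,(z_1,\dots,z_m,y_{m+1},\dots,y_n)\big).
\end{equation}
If we relabel the deleted points by $f_{D'}$ instead of deleting them, the loss is still at most $L$. So every $\v y'$ lies within Hamming distance $d(\v x,\v y')$ of a vector counted by $\Rank_\G(L)$. Therefore
\begin{equation}\label{eqZn}
 Z_n\le\Rank_\G(L)\,(1+(K-1)\theta)^n<\Rank_\F(L)\,\e^{ns}.
\end{equation}

{\em Step 2: each position yields an admissible pair.}
Fix $m\ge1$ and condition on all observations except $(x_m,y_m)$. For $z\in\Y^{m-1}$, let $D_z$ consist of these $n-1$ observations with the first $m-1$ labels replaced by $z$. Put $S:=\sum_zw(D_z)$ and
\[
 W_b(x):=\frac1S\sum_zw(D_z+(x,b)),\qquad
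 q(b|x):=\frac{W_b(x)}{\sum_aW_a(x)}.
\]
Let $\pi$ predict $f_{D_z}(x)$ with probability $w(D_z)/S$. It is a mixture of members of $\G$, so $\Risk(\pi)\ge r$. By \eqref{eqSelf} we have $\pi(b|x)\le W_b(x)$, and by \eqref{eqMono} we have $W_a(x)\le1$ for all $a$. Hence
\[
 \pi(b|x)\le\frac{W_b(x)}{\max_aW_a(x)}=\frac{q(b|x)}{\max_aq(a|x)} .
\]
So $(q,\pi)$ is admissible, and $C(q)\ge\rho(r)$.

Now $Z_{m-1}=S\,W_{y_m}(x_m)$ and $Z_m=S\sum_aW_a(x_m)$, so $Z_{m-1}/Z_m=q(y_m|x_m)$. The function $q$ does not depend on $(x_m,y_m)$. Thus $\log(Z_m/Z_{m-1})$ has conditional expectation $C(q)$. Summing over $m$ gives
\[
 \E\log(Z_n/Z_0)\ge n\rho(r).
\]

{\em Step 3: concentration.}
By \eqref{eqMono}, replacing one observation changes $\log Z_0$ by at most $\log(1/\theta)$. By \eqref{eqMono} and \eqref{eqSelf}, $Z_n$ lies between 1 and $K$ times the same sum with one given input removed. So $\log Z_n$ changes by at most $\log K$. McDiarmid's inequality shows that
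\begin{equation}\label{eqConc}
 \log(Z_n/Z_0)\ge n\rho(r)-ns\log(K^2/s)
\end{equation}
with probability at least $1-\e^{-2ns^2}$. The empirical loss has at most $(n+1)^{K^2}$ possible values. By \eqref{eqs}, with probability at least $1-\delta$, \eqref{eqConc} holds for all these values $L$ and all $r\in\{0,\frac1n,\dots,1\}$ with nonempty $\G$.

On this event take any $f\in\F$, and choose $L=\Loss_f(D)$ and $r=\lfloor n\Risk(f)\rfloor/n$. Then $f\in\G$, so $Z_0=1$. By \eqref{eqZn} and \eqref{eqConc},
\[
 \rho(r)<h:=\tfrac1n\log\Rank_\F(L)+s\log(\e K^2/s).
\]
Some admissible pair therefore has $C(q)\le h$ and risk at least $r$. Hence $r\le\Psi(h)$.
\qed

\paradot{List codebooks}
For the converse we need classes that offer a choice of labels on the data and make a prescribed bad choice elsewhere. We say {\em VC class} for a class whose number of labelings of $m$ points is bounded by a polynomial in $m$.

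\begin{definition}[List rule]
A list rule $\mu$ assigns to each $x$, measurably, a law $\mu_x$ of pairs $(a,A)$ with $a\in A\subseteq\Y$. Its risk is that of the randomized prediction $a$. It is simple if $\mu_x$ is constant on each cell of a finite partition of $\X$.
\end{definition}

\begin{lemma}[List codebook]\label{lemBook}
For a simple list rule $\mu$ there are measurable maps $x\mapsto(g_j(x),A_j(x))$, $j=1,2,\dots$, whose values are independent with law $\mu_x$, conditionally on the cell of $x$ and on $y$.
\end{lemma}

\paradot{Proof}
Suppose the first $j-1$ maps are defined. Consider a maximal set on which they and the cell are constant. By Lyapunov's theorem we can split it in the proportions given by $\mu_x$, simultaneously for the $K$ measures $\P(\cdot\times\{y\})$. The pieces define the $j$th map.
\qed

Given such a codebook, let
\begin{equation}\label{eqG}
 \G_{j,n}:=\{f:\ f(x)\in A_j(x)\text{ for all }x,\ \ f\ne g_j\text{ at no more than }n\text{ points}\}.
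\end{equation}
This is a VC class. Finite sets have probability zero, so {\em every} member has risk $\Risk(\mu)$. On $n$ distinct inputs the class realizes exactly the labelings in $A_j(x_1)\times\dots\times A_j(x_n)$. We say that $j$ {\em fits} if $\v y$ is one of them.

\begin{theorem}[Sharpness for every distribution]\label{thmLower}
For every $h\ge h_0$ and $\eps>0$ there are VC classes $\F_1\subseteq\F_2\subseteq\dots$ whose members all have risk at least $\Psi(h)-\eps$, and such that w.h.p.
\[
 \Loss_{\F_n}(D)=0\qquad\text{and}\qquad\LR_{\F_n}\le n(h+\eps).
\]
\end{theorem}

\paradot{Proof}
Let $\gamma>0$ be small. Take an admissible pair with $C(q)\le h$ and $\Risk(\pi)\ge\Psi(h)-\gamma$, and put $W^0_b:=q(b|\cdot)/\max_aq(a|\cdot)$. Choose a randomized predictor $\pi'$ and functions $W_b$, all with finitely many values, such that
\[
 |\pi'-\pi|\le\gamma,\qquad
 \min\{1,W_b^0+\gamma\}\le W_b\le\min\{1,W_b^0+2\gamma\}.
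\]
Then $\pi'(b|x)\le W_b(x)$ and $\Risk(\pi')\ge\Psi(h)-(K+1)\gamma$. Put $\kappa:=\E[-\log W_y(x)]$ and $\sigma:=\E\log\sum_bW_b(x)$. Since $W_b\ge W_b^0$ and $\sum_bW_b^0\ge1$,
\[
 \kappa+\sigma\le C(q)+2K\gamma\le h+2K\gamma .
\]
Define a simple list rule as follows. Draw $a$ from $\pi'(\cdot|x)$, and add each $b\ne a$ to the list with probability $(W_b(x)-\pi'(b|x))/(1-\pi'(b|x))$. Then $b\in A$ has probability $W_b(x)$. Let
\[
 \F_n:=\bigcup_{j\le J_n}\G_{j,n},\qquad J_n:=\lceil\e^{n(\kappa+\gamma)}\rceil .
\]
These are nested VC classes, and all their members have risk $\Risk(\pi')$.

Condition on the cells and labels of the observations. The indices $j$ fit independently, each with probability $\prod_iW_{y_i}(x_i)=\e^{-n\kappa+o(n)}$, by the law of large numbers. So w.h.p.\ some $j\le J_n$ fits, and the loss is zero. The conditional mean of $\Rank_{\F_n}(0)$ is at most
\[
 J_n\prod_i\sum_bW_b(x_i)=\e^{n(\kappa+\sigma+\gamma)+o(n)}.
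\]
By Markov's inequality, $\LR_{\F_n}\le n(h+(2K+2)\gamma)$ w.h.p. Take $\gamma\le\eps/(2K+2)$.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Limiting Risk of LoRP}\label{secLoRP}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now apply the two theorems to model selection. We first treat general losses, then evaluate the answer in binary classification, and end with an example on histograms.

\paradot{Model lists}
At sample size $n$, LoRP is given a finite set $\R_n$ of classes. We require $\{f^*\}\in\R_n$ and $\log|\R_n|=o(n)$. LoRP selects a class of least $\LR$ and returns an empirical loss minimizer $\hat f_n$ from it. For fixed $\P$ and $f^*$, the {\em worst-case limiting risk} is the supremum of $\limsup_n\E\,\Risk(\hat f_n)$ over all such lists and all ways of breaking ties. Our lower bounds hold for every way of breaking ties, and with $\liminf$ in place of $\limsup$.

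\begin{theorem}[Overfitting law of LoRP]\label{thmLoRP}
The worst-case limiting risk of LoRP is at most $\Psi(h^*)$. If $h^*>h_0$, it equals $\Psi(h^*)$, even if we allow only lists $\R_n=\{\F_0,\dots,\F_n\}$ taken from a fixed nested sequence of VC classes with $\F_0=\{f^*\}$. In binary classification the same statements hold for NML.
\end{theorem}

\paradot{Proof}
Apply Theorem \ref{thmUpper} to each class in $\R_n$ with $\delta=1/(n|\R_n|)$. Then $s\to0$. By Lemma \ref{lemSingle}, the selected class has $\LR\le\LR_{\{f^*\}}=nh^*+o(n)$. Lemma \ref{lemCont} and the boundedness of the risk give the upper bound.

Now let $h_0<h<h^*$ and $0<\eps<h^*-h$. Take the classes of Theorem \ref{thmLower} and add $f^*$ to each. This adds at most one labeling, so w.h.p.\ $\LR_{\F_n}\le n(h+\eps)+\log2<\LR_{\{f^*\}}$. Any class in which $f^*$ minimizes the loss has rank at least that of $\{f^*\}$. So w.h.p.\ $\hat f_n\ne f^*$, and then $\Risk(\hat f_n)\ge\Psi(h)-\eps$. Let $\eps\to0$ and $h\to h^*$.

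By \eqref{eqNML}, $\NML_\F\ge\LR_\F$ always, $\NML_{\{f^*\}}=nh^*+o(n)$, and $\NML_\F\le\LR_\F+\log(n+1)$ when the loss is zero. With these three facts both arguments apply to NML.
\qed

\paradot{Binary classification}
Swapping the two labels at some inputs, in the data and in all functions, changes no loss, rank or risk. We may therefore assume that the Bayes classifier is 0. Then $\eta(x):=p(1|x)\le\frac12$ is the noise rate, $R_B=\E\eta$, and $\Risk(f)=R_B+\E[(1-2\eta)f]$.

Write $q(x)$ for $q(1|x)$. Lowering a value $q(x)>\frac12$ to $\frac12$ does not increase $C(q)$ and makes every $\pi(\cdot|x)$ admissible. Hence
\begin{equation}\label{eqBinary}
 \Psi(h)=R_B+\sup\Big\{\E\Big[(1-2\eta)\frac q{1-q}\Big]\;:\;0\le q\le\tfrac12,\ \ C(q)\le h\Big\},
\end{equation}
where $C(q)=\E[-\eta\log q-(1-\eta)\log(1-q)]$. The {\em binary list rule} with parameter $U(x)$ takes $(a,A)=(1,\{0,1\})$ with probability $U(x)$, and $(0,\{0\})$ otherwise. Its risk is $R_B+\E[(1-2\eta)U]$.

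\paradot{Constant noise}
We have $h^*=\bar H(R^*)\ge H(R_B)\ge\E H(\eta)=h_0$. So the case $h^*=h_0$, left open by Theorem \ref{thmLoRP}, occurs exactly when $\eta$ is constant and $f^*$ is Bayes optimal. This is the most favorable situation for LoRP, since no model can compress the labels at a better rate than the truth. The upper bound is sharp here too. This is trivial for $\eta=0$ and $\eta=\frac12$, and the next result covers the rest.

\begin{proposition}[LoRP under constant noise]\label{propNoise}
Let $f^*$ be the Bayes classifier and let $\eta\in(0,\frac12)$ be constant. The worst-case limiting error of LoRP is
\[
 \Psi(h_0)=\eta+(1-2\eta)\frac{\eta}{1-\eta}=\frac{\eta(2-3\eta)}{1-\eta}.
\]
\end{proposition}

\paradot{Proof}
Only $q=\eta$ has $C(q)\le h_0$, which gives the value of $\Psi(h_0)$. For the lower bound, take the codebook of the binary list rule with constant $0<U<\eta/(1-\eta)$. Put $m:=\lfloor\eta n-n^{2/3}\rfloor$, and group the indices $j$ into consecutive blocks of length $\lceil U^{-m}\rceil$. Each block defines a model, namely the union of its classes $\G_{j,n}$. Let $\R_n$ consist of $\{f^*\}$ and the first $\lceil\exp(n^{3/4})\rceil$ blocks. All members of all blocks have risk $\eta+(1-2\eta)U$. It suffices to show that w.h.p.\ some block has smaller rank than $\{f^*\}$.

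Condition on $\v y$, and let $k$ be its number of ones. W.h.p.\ $\frac12n^{2/3}\le k-m\le2n^{2/3}$. Each index fits independently with probability $U^k$. So w.h.p.\ the first fitting index $j_0$ lies in a listed block, and this block has loss zero. Condition also on $j_0$.

The class $\G_{j_0,n}$ realizes $2^{k+B}$ labelings, where $B$ is binomial with parameters $n-k$ and $U$. Since $\eta+(1-\eta)U<2\eta$, this is w.h.p.\ at most $2^{2\eta n}$. Any other index realizes a given labeling with $t$ ones with conditional probability at most $U^t/(1-U^k)\le2U^t$. The mean number of labelings realized by the rest of the block is thus at most
\[
 \sum_{t=0}^n\binom nt\min\{1,4U^{t-m}\}\le4(n+1)\binom nm .
\]
Here we used that, for large $n$, $\binom nt$ increases for $t\le m$ and $\binom ntU^t$ decreases for $t\ge m$. So w.h.p.\ the block has rank at most $2^{2\eta n}+n^2\binom nm$.

The rank of $\{f^*\}$ is at least $\binom nk$. This dominates the first term because $H_2(\eta)>2\eta$. It dominates the second because $\binom nk/\binom nm\ge\exp(cn^{2/3})$ for some $c>0$.
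\qed

This error exceeds the limiting error $2\eta(1-\eta)$ of the nearest neighbor rule \cite{CH67}. For $\frac13<\eta<\frac12$ it even exceeds $\frac12$. We can now read off the distribution-free answers.

\begin{corollary}[LoRP for binary classification]\label{corBinary}
For every $\P$ and $f^*$, the worst-case limiting error of LoRP equals $\Psi(\bar H(R^*))$. Moreover:
\begin{itemize}\itemsep=0ex
\item[(i)] $\Psi(h)\le h/\log2-R_B$. Hence, in any class and w.h.p., every $f$ satisfies
\[
 \Risk(f)+R_B\le\tfrac1n\log_2\Rank_\F(\Loss_f(D))+O(n^{-1/2}\log^{3/2}n).
\]
\item[(ii)] Among all $\P$ and $f^*$ with given $R_B\le R^*\le\frac12$, the largest worst-case limiting error is $H_2(R^*)-R_B$.
\item[(iii)] If $f^*$ is the Bayes classifier, the worst-case limiting error equals $R_B$ if and only if $\eta\equiv0$ or $\eta\equiv\frac12$ almost surely.
\end{itemize}
\end{corollary}

\paradot{Proof}
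The first sentence combines Theorem \ref{thmLoRP} and Proposition \ref{propNoise}.

(i) With $U=q/(1-q)\in[0,1]$, the integrand of $C(q)/\log2$ is $\log_2(1+U)-\eta\log_2U$. We claim that it is at least $2\eta+(1-2\eta)U$. This is clear for $U=0$. For $U>0$ both sides are affine in $\eta$. At $\eta=0$ the claim is $\log_2(1+U)\ge U$, and at $\eta=\frac12$ it is $1+U\ge2\sqrt U$. Take expectations, use \eqref{eqBinary}, and apply Theorem \ref{thmUpper} with $\delta=1/n$.

(ii) The upper bound is (i), and the case $R^*=0$ is trivial. Otherwise take a set of probability $t:=H_2(R^*)\ge2R_B$. Let $\eta=R_B/t$ and $q=\frac12$ on this set, and $\eta=q=0$ elsewhere. Then $C(q)=H(R^*)$, and the risk in \eqref{eqBinary} is $t-R_B$. A classifier of error $R^*$ exists because there are no atoms.

(iii) The ``if'' part is immediate from \eqref{eqBinary}. If $0<\eta<\frac12$ with positive probability, then $q=\eta$ gives a positive excess. If $\eta$ takes just the values 0 and $\frac12$, both with positive probability, then $h^*>h_0$. We can then raise $q$ slightly above 0 on $\{\eta=0\}$.
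\qed

The classes that attain the worst case are artificial. Inconsistency itself already occurs for the most ordinary models.

\begin{example}[Histograms]\rm
Let $x$ be uniform on $[0,1]$. Let $p(1|x)=1$ on the left half and $p(1|x)=\frac12+\gamma$ on the right half. Let $\F_m$ be the classifiers that are constant on each of $m$ equal cells, and $\R_n=\{\F_1,\dots,\F_n\}$. The Bayes classifier is constant, so it lies in every model, and $R_B=\frac14-\frac\gamma2$.

For $m=2\lfloor n/(2t)\rfloor$ with fixed $t$, the training error tends in probability to $u=\E\min\{N_0,N_1\}/(2t)$. Here $N_0,N_1$ are independent Poisson variables with means $t(\frac12\mp\gamma)$. Counting Hamming balls gives $\frac1n\LR_{\F_m}\le t^{-1}\log2+H(u)+o(1)$. At $\gamma=0$ the gain $\frac14-u$ is of order $t^{-1/2}$. So for a large $t$ this bound is below $H(R_B)$, and by continuity it remains so for some $\gamma>0$. Fix these values.

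The models with $m\le cn$ contain at most $2^{cn+1}$ classifiers. By Hoeffding's inequality, w.h.p.\ all of them have training error at least $R_B-\sqrt c$. Then $\frac1n\LR_{\F_m}\ge H(R_B-\sqrt c)-o(1)$. For small $c$, LoRP therefore selects more than $cn$ cells w.h.p.

For $cn\le m\le n$, consider the cells in the right half that contain a single point, labeled 0. Their mean number is at least $2c'n$ for some $c'>0$. By McDiarmid's inequality, w.h.p.\ there are at least $c'n$ of them for all these $m$. Each is misclassified and has length at least $1/n$. Hence $\Risk(\hat f_n)\ge R_B+2\gamma c'$ w.h.p.
\hspace*{\fill}$\diamondsuit$
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Infinite Model Lists and Refined MDL}\label{secMDL}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For large collections of models, \cite[Sec.7]{HT10} propose to add the length of a code for the model. This section finds the exact law of that rule in binary classification. We keep the convention that the Bayes classifier is 0.

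\paradot{Penalized LoRP}
Fix a countable list of classes $\F_j$ that includes $\{f^*\}$, and lengths $\lambda_j$ with $\sum_j\e^{-\lambda_j}\le1$. {\em Penalized LoRP} minimizes $\LR_{\F_j}+\lambda_j$, and {\em refined MDL} minimizes $\NML_{\F_j}+\lambda_j$. Both return an empirical loss minimizer from the selected class. The worst case is now taken over all such lists and lengths. Define
\begin{equation}\label{eqPlus}
 \Psi^+(h):=R_B+\sup\big\{\E[(1-2\eta)\,2q]\;:\;0\le q\le\tfrac12,\ \ C(q)\le h\big\}.
\end{equation}
Since $C$ is convex, $\Psi^+$ is concave, and hence continuous on $(h_0,\infty)$. Comparison with \eqref{eqBinary} shows that $\Psi^+\ge\Psi$.

\begin{theorem}[Overfitting law with model codes]\label{thmMDL}
The worst-case limiting errors of penalized LoRP and of refined MDL are at most $\Psi^+(h^*)$. If $h^*>h_0$, both equal $\Psi^+(h^*)$, even for lists of VC classes. Their largest value over all $\P$ and $f^*$ with given $R^*\le\frac12$ is
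\[
 2\big(1-2^{-H_2(R^*)}\big).
\]
\end{theorem}

Exponentially many models now compete, so the concentration step of Theorem \ref{thmUpper} is too crude. We replace it by an exact inequality, which compares the rank of a class of bad classifiers with one explicit code.

\paradot{The comparison codes}
For $t\in[0,1]$ put $\tau(x):=2t(1-2\eta(x))$, and let $q_t(x)$ be the largest solution of
\begin{equation}\label{eqqt}
 q-\eta=\tau\,q(1-q).
\end{equation}
The function $q\mapsto q-\eta-\tau q(1-q)$ is convex. It is nonpositive at $q=\eta$. At $q=\frac12$ it has slope 1 and value $\frac12(1-t)(1-2\eta)\ge0$. Hence $\eta\le q_t\le\frac12$, with $q_0=\eta$ and $q_1=\frac12$. By the quadratic formula, $q_t$ is continuous in $t$, and $q_t=0$ is possible only if $\eta=0$ and $\tau\le1$. Put
\[
 r_t:=R_B+\E[(1-2\eta)\,2q_t],\qquad Q_t:=\prod_{i=1}^nq_t(y_i|x_i).
\]
Then $r_t$ is continuous in $t$, $r_1=1-R_B$ is the largest possible risk, and $Q_t>0$ almost surely.

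\begin{lemma}[Bad classes do not compress]\label{lemKraft}
If all members of a nonempty class $\G$ have risk at least $r_t$, then for every $k\ge0$
\[
 \E\left[\frac{{\bf1}\{\Loss_\G(D)\le k\}}{\Rank_\G(k)\;Q_t}\right]\le1 .
\]
\end{lemma}

\paradot{Proof}
Write $q=q_t$. Define $Z_m$ by \eqref{eqZ}, now with $w(D'):={\bf1}\{\Loss_\G(D')\le k\}$. The upper bound in \eqref{eqMono} still holds, and so does \eqref{eqSelf} with $f_{D'}$ a loss minimizer. Note that $Z_n=\Rank_\G(k)$ depends only on the inputs. Put
\[
 \Phi_m:=\E\Big[\frac{Z_m}{Z_n}\prod_{i>m}\frac1{q(y_i|x_i)}\Big].
\]
We must show $\Phi_0\le1$. Since $\Phi_n=1$, it suffices to show $\Phi_{m-1}\le\Phi_m$.

Condition on all observations except $(x_m,y_m)$, and write $x$ for $x_m$. Let $Z^-$ be the rank at level $k$ on the other $n-1$ inputs. Each label vector counted by $Z^-$ has one or two extensions counted by $Z_n$, and no other vector has any. So $\omega(x):=Z^-/Z_n$ lies in $[\frac12,1]$.

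We compare $\Phi_{m-1}$ and $\Phi_m$ term by term in $z\in\{0,1\}^{m-1}$. With $D_z$ as before, put $u(x):=w(D_z+(x,1))$ and $v(x):=w(D_z+(x,0))$. If $w(D_z)=0$, both vanish. Otherwise $v\le1$, and $u\ge f$ for $f:=f_{D_z}\in\G$. After averaging over $y_m$ and dropping a positive factor that does not depend on $x$, the term of $\Phi_{m-1}$ minus that of $\Phi_m$ is
\[
 \Delta:=\E_x\Big[\omega\Big(\Big(\frac\eta q-1\Big)u+\Big(\frac{1-\eta}{1-q}-1\Big)v\Big)\Big],
\]
where $\eta/q$ means 0 if $\eta=0$. By \eqref{eqqt}, $\frac{1-\eta}{1-q}-1=\tau q$. Likewise $\frac\eta q-1\le-\tau(1-q)$: this is an equality if $q>0$, and follows from $\tau\le1$ if $q=0$. Therefore
\[
 \Delta\le\E_x\big[\omega\,\tau\,(q-(1-q)f)\big].
\]
Where $f=0$, the integrand is at most $\tau q$, because $\omega\le1$. Where $f=1$, it is $\omega\tau(2q-1)\le\tau(q-\frac12)$, because $2q-1\le0$ and $\omega\ge\frac12$. Hence
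\[
 \Delta\le\E_x[\tau(q-\tfrac12f)]=t\,(r_t-\Risk(f))\le0 .
\]
\qed

\paradot{Proof of Theorem \ref{thmMDL}}
{\em Upper bound.}
Let $\Psi^+(h^*)<r\le1-R_B$; if there is no such $r$, there is nothing to prove. Since $r_0\le\Psi^+(h^*)$, we can choose $t$ with $r_t=r$. By \eqref{eqPlus}, $C(q_t)>h^*$.

Apply Lemma \ref{lemKraft} to each nonempty class $\G_j:=\{f\in\F_j:\Risk(f)\ge r\}$ and each $k\in\{0,\dots,n\}$. The sum of the resulting random variables with weights $\e^{-\lambda_j}$ has mean at most $n+1$, so w.h.p.\ it is at most $n^2$. On this event, every $\F_j$ that has a loss minimizer in $\G_j$ satisfies
\[
 \LR_{\F_j}+\lambda_j\ge-\log Q_t-2\log n=nC(q_t)+o(n).
\]
The model $\{f^*\}$ scores $nh^*+o(n)$, which is smaller. So w.h.p.\ $\Risk(\hat f_n)<r$.

{\em Lower bound.}
Take $q\le\frac12$ with $C(q)<h^*$. Rounding $q$ up slightly, we may assume that it is positive and has finitely many values. This keeps $C(q)<h^*$ and does not lower the objective in \eqref{eqPlus}. Take the codebook of the binary list rule with $U=2q$. Let the list consist of $\{f^*\}$ and all classes $\G_{j,n'}$ of \eqref{eqG}. Give $\G_{j,n'}$ the length $\log j+2\log\log(j+2)+2\log n'+c$, where the constant $c$ is large enough to leave room for $\{f^*\}$ in Kraft's inequality.

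Condition on the cells and labels of the observations. The class $\G_{j,n}$ realizes $2^{M_j}$ labelings, where $M_j:=\sum_ig_j(x_i)$. Multiplying over the observations gives
\[
 \E\big[2^{-M_j}{\bf1}\{j\text{ fits}\}\big]=\prod_iq(y_i|x_i)=:Q ,
\]
since a label 1 contributes $2q\cdot\frac12$ and a label 0 contributes $(1-2q)+2q\cdot\frac12$. So for some $m\in\{0,\dots,n\}$, the event that $j$ fits and $M_j=m$ has probability at least $2^mQ/(n+1)$. These events are independent for different $j$. Hence w.h.p.\ one of them occurs with $j\le n^22^{-m}/Q$. For this $j$, the class $\G_{j,n}$ has score at most
\[
 m\log2+\log j+O(\log n)\le-\log Q+O(\log n)=nC(q)+o(n).
\]
So w.h.p.\ $\{f^*\}$ is not selected. Every member of every other class has risk $R_B+\E[(1-2\eta)2q]$. Continuity of $\Psi^+$ at $h^*>h_0$ completes the lower bound. Both bounds carry over to NML by \eqref{eqNML}, as in Theorem \ref{thmLoRP}.

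{\em The worst distribution.}
By Jensen's inequality,
\[
 \e^{-C(q)}\le\E\,q(y|x)=1-R_B-\E[(1-2\eta)q].
\]
Hence $\Psi^+(h^*)\le2(1-\e^{-h^*})-R_B$. For $\eta\equiv0$, the constant $q=1-\e^{-h^*}\le\frac12$ gives equality, and $h^*>h_0=0$ unless $R^*=0$.
\qed

\paradot{Comparison to two-part MDL}
Two-part MDL is, up to $O(\log n)$ in the criterion, the special case in which every class is a single classifier. Table \ref{tabWorst} shows that allowing general classes doubles its worst-case error. It also shows that model codes keep the overfitting of infinite lists bounded, but do not recover the guarantee for short lists.

\begin{table}[ht]
\caption{Worst-case limiting error against a classifier of error $R^*$}\label{tabWorst}
\centering\small
\begin{tabular}{l|c|cccc}
\hline\hline
Rule & Formula & $R^*=.01$ & .05 & .1 & .2\\ \hline
Two-part MDL \cite{ZS25} & $1-2^{-H_2(R^*)}$ & .054 & .180 & .278 & .394\\
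LoRP, NML & $H_2(R^*)$ & .081 & .286 & .469 & .722\\
Penalized LoRP, refined MDL & $2(1-2^{-H_2(R^*)})$ & .109 & .360 & .555 & .787\\
LoRP, constant noise $\eta=R^*$ & $\eta(2-3\eta)/(1-\eta)$ & .020 & .097 & .189 & .350\\
\hline
\end{tabular}
\end{table}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Other Tradeoffs between Loss and Rank}\label{secPath}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The classes that defeat LoRP interpolate the data. One may respond by fixing the reward for fit, and minimizing
\begin{equation}\label{eqBeta}
 \beta\,\Loss_\F(D)+\log\Rank_\F(0),\qquad0<\beta<\infty .
\end{equation}
Our method gives the exact law for these rules too. We return to general finite $\Y$, general losses, and the model lists of Section \ref{secLoRP}.

\paradot{The cost of a list rule}
Put $\ell(y,A):=\min_{b\in A}\ell(y,b)$, and write $\mu_x[\cdot]$ for the mean over $(a,A)$. Define
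\[
 C_\beta(\mu):=\E\log\frac{\mu_x[\,|A|\,]}{\mu_x[\e^{-\beta\ell(y,A)}]},\qquad
 \Psi_\beta(h):=\sup\{\Risk(\mu):C_\beta(\mu)\le h\}.
\]
As $\beta\to\infty$, the cost tends to $C(q)$ with $q(b|x)\propto\mu_x[b\in A]$, which is the cost in Theorem \ref{thmLower}.

\begin{theorem}[Overfitting law for fixed $\beta$]\label{thmBeta}
If $\beta R^*>\inf_\mu C_\beta(\mu)$, the worst-case limiting risk of rule \eqref{eqBeta} is $\Psi_\beta(\beta R^*)$. For $\beta\le\log2$, one-element lists suffice in the definition of $\Psi_\beta$, and $\Psi_\beta(\beta R^*)\le R^*+\beta/8$.
\end{theorem}

\paradot{Proof}
As in Lemma \ref{lemCont}, $\Psi_\beta$ is concave, so it is continuous at $\beta R^*$. The model $\{f^*\}$ has score $n\beta R^*+o(n)$.

{\em Upper bound.}
Fix $r>\Psi_\beta(\beta R^*)$. By continuity, there is $\gamma>0$ such that $\Risk(\mu)\ge r$ implies $C_\beta(\mu)\ge\beta R^*+2\gamma$. For a nonempty class $\G$ of functions with risk at least $r$, put
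\[
 v_m(f):=\e^{-\beta\sum_{i>m}\ell(y_i,f(x_i))},\qquad
 Z_m:=\sum_{z\in\Y^m}\max_{f\in\G_z}v_m(f).
\]
Here $\G_z$ consists of the members of $\G$ that label the first inputs by $z$, and an empty maximum is 0. Then $\log(Z_n/Z_0)$ is the score \eqref{eqBeta} of $\G$.

Condition on all observations except the $m$th. For $z\in\Y^{m-1}$ with $\G_z$ nonempty, let $f_z$ attain $w_z:=\max_{\G_z}v_m$. Let $w_{z,b}(x)$ be the same maximum under the constraint $f(x)=b$, and put $S:=\sum_zw_z$. Define a list rule by drawing $z$ with probability $w_z/S$, drawing $u$ uniformly from $(0,w_z]$, and setting
\[
 a:=f_z(x),\qquad A:=\{b:w_{z,b}(x)\ge u\}.
\]
Its risk is at least $r$. Integrating over $u$ shows that $Z_m=S\,\mu_{x_m}[\,|A|\,]$ and
\[
 Z_{m-1}=\sum_z\max_bw_{z,b}(x_m)\e^{-\beta\ell(y_m,b)}\le S\,\mu_{x_m}[\e^{-\beta\ell(y_m,A)}].
\]
So $\log(Z_m/Z_{m-1})$ has conditional mean at least $C_\beta(\mu)$. Summing over $m$, the score of $\G$ has mean at least $n(\beta R^*+2\gamma)$. One observation changes the score by at most $\beta+\log K$. By McDiarmid's inequality, the score exceeds $n(\beta R^*+\gamma)$ except with exponentially small probability.

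Apply this to the functions of risk at least $r$ in each $\F\in\R_n$. If they include a loss minimizer of $\F$, then $\F$ scores at least as much as they do. So w.h.p.\ no such $\F$ is selected.

{\em Lower bound.}
Take $\mu$ with $C_\beta(\mu)<\beta R^*$. Cost and risk are continuous under uniform approximation of $\mu$, so we may assume that $\mu$ is simple. Put $\Lambda:=\E\log\mu_x[\e^{-\beta\ell(y,A)}]$. Let $\bar\ell$ be the mean of $\ell(y,A)$ when $\mu_x$ is reweighted by $\e^{-\beta\ell(y,A)}$ and normalized. Then $\kappa:=-\Lambda-\beta\bar\ell$ is a mean relative entropy, so $\kappa\ge0$.

Take the codebook of $\mu$, and condition on the cells and labels. The loss of $\G_{j,n}$ is the sum of the independent terms $\ell(y_i,A_j(x_i))$. Under the reweighted law it lies within $n\gamma$ of $n\bar\ell$ w.h.p., for any fixed $\gamma>0$. Changing back to the original law, this event has probability at least $\e^{-n(\kappa+\beta\gamma)-o(n)}$. Let $\F_n$ be the union of the $\G_{j,n}$ with $j\le\lceil\e^{n(\kappa+\beta\gamma+\gamma)}\rceil$. W.h.p.\ its loss is at most $n(\bar\ell+\gamma)$. Bounding $\Rank_{\F_n}(0)$ by Markov's inequality as in Theorem \ref{thmLower}, its score is w.h.p.\ at most $n(C_\beta(\mu)+2\beta\gamma+2\gamma)$. For small $\gamma$ it beats $\{f^*\}$, and all its members have risk $\Risk(\mu)$. Continuity of $\Psi_\beta$ completes the bound.

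{\em Small $\beta$.}
Put $M:=\mu_x[\e^{-\beta\ell(y,a)}]$. If $\beta\le\log2$, then $1-\e^{-\beta}\le\e^{-\beta}\le M$, and so
\[
 \mu_x[\e^{-\beta\ell(y,A)}]\le M+(1-\e^{-\beta})\,\mu_x[\,|A|-1]\le M\,\mu_x[\,|A|\,].
\]
Replacing $A$ by $\{a\}$ therefore does not increase the cost. By Hoeffding's lemma, $C_\beta(\mu)\ge-\E\log M\ge\beta\,\Risk(\mu)-\beta^2/8$.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Outlook}\label{secConc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Counting fictitious labelings controls the risk of empirical loss minimizers with no restriction on the class, and $\Psi$ is the exact extent of this control. As a result, the risk of LoRP is small whenever some simple model has small risk. LoRP is not consistent, however, and in binary classification this fails for every nontrivial noise distribution. We close with the limits of our results.

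\paradot{Continuous labels}
Finiteness of $\Y$ is essential. For $\Y=[0,1]$, cut the labels into bins and take a codebook with one bin per list. Let a function use any value in the listed bin at up to $n$ points, and agree with an arbitrary fixed $g$ elsewhere. Label vectors that use a value of $g$ form a null set. So the loss volume at level zero does not depend on $g$, while the risk is that of $g$. Guarantees for LoRP in regression must therefore use some structure of the regressors.

\paradot{Model codes with more labels}
Lemma \ref{lemKraft} uses that one input can at most double the rank. We do not know the exact law of penalized LoRP for more than two labels.

\paradot{Particular model lists}
Our formulas are exact for each distribution but take the worst case over the models. It remains open how close decision trees or neural networks come to $\Psi$. Regressors such as $k$ nearest neighbors, which do not minimize the loss over a class, need a different argument.

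%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix: List of Abbreviations and Notations}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

LoRP = Loss Rank Principle.\\
MDL, NML = Minimum Description Length, Normalized Maximum Likelihood.\\
$K$, $\ell$ = number of labels, loss function.\\
$\Rank_\F(L)$ = number of label vectors that $\F$ fits with loss at most $L$.\\
$\LR_\F$ = logarithm of the rank at the observed loss.\\
$f^*$, $R^*$, $h^*$ = reference function, its risk, its limiting log-rank per observation.\\
$h_0$ = conditional entropy of the label given the input.\\
$\eta$, $R_B$ = noise rate and Bayes error in binary classification.\\
$C(q)$ = mean code length of a label under $q$.\\
$\mu$, $\G_{j,n}$ = list rule, class built from the $j$th entry of its codebook.\\
$\Psi$, $\Psi^+$, $\Psi_\beta$ = largest risk at a given score for LoRP, penalized LoRP, and \eqref{eqBeta}.

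\end{document}
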